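# The limiting average coverage of Bayesian "confidence" intervals for cross-validated splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limiting fraction of knots covered by Wahba's Bayesian intervals when the smoothing parameter is chosen by generalized cross validation, with a vanishing lower bound on the search. The analysis covers natural, periodic and thin plate splines of order $m$, knots with a continuous positive limiting density, and i.i.d. errors with finite variance. The regression function is fixed and lies outside the null space of the penalty. If it is continuous and has a Taylor expansion with remainder of order $2m$ at almost every point, the covered fraction converges to an explicit constant. No boundary conditions are needed. For uniform knots and nominal level .95, this constant exceeds .95 for every order and dimension. For cubic splines its sharp range is .9647 to .9764. Coverage can collapse if the Hölder smoothness is below $2m$, or if the knot density is very uneven. Even without smoothness, the same lower bound holds for covering a "twiced" version of a Riemann integrable function, provided the cross validation minimum is interior.

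Subject Classification: Primary 62G15, Secondary 62G08.

Key Words and Phrases: Average coverage, generalized cross validation, boundary effects, thin plate spline.

## SECTION 1

Suppose that a function $f$ is observed with noise,
$$Y_k=f(t_k)+e_k,\qquad k=1,\dots,n,$$
at knots $t_k$ in an interval or in a region of $\mathbb R^d$. The errors are i.i.d. with mean zero and variance $\sigma^2$. Let $\hat f$ be the smoothing spline of order $m$ whose smoothing parameter $\lambda$ is chosen by generalized cross validation (GCV). Wahba (1983) attached to each $\hat f(t_k)$ an interval derived from a Gaussian prior. In her simulations with fixed $f$, the coverage probability averaged over the knots (the ACP) was near the nominal level.

The basic explanation is Theorem 5.1 of Nychka's report (Mimeo Series 1699, called N below; see also Nychka (1988)). It shows that the ACP differs by $o(1)$ from $\Pr(|\mathcal U|\le z)$, where $\mathcal U$ is the standardized sum of a normal variable and the bias at a randomly chosen knot. That theorem concerns periodic cubic splines with uniform knots. It needs high moments of the errors, and it assumes that the mean squared bias is asymptotic to a multiple of $\lambda^2$. It does not bound $\Pr(|\mathcal U|\le z)$, which is evaluated numerically for three functions. An extension to natural splines on an interior interval is sketched, but rests on two unproved approximations.

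Later results address neighboring questions. For nonrandom $\lambda$, Shang and Cheng (2013) prove pointwise asymptotic normality, and Yang, Bhattacharya and Pati (2017) find the coverage .976 for an undersmoothed second order Gaussian process prior. Sniekers and van der Vaart (2015) allow a data-based $\lambda$. They obtain average coverage for normal errors under a polished tail condition, after multiplying the widths by a sufficiently large constant. Cai, Low and Ma (2014) construct different bands with adaptive average coverage. Marra and Wood (2012) carry Nychka's argument over to additive models and support it by simulation. None of these gives the limiting coverage of the unmodified, cross-validated intervals.

Our aim is to find that limit. Let $f$ be continuous, outside the null space of the penalty, and smooth of order $2m$ at almost every point. Under the conditions on the knots and the search in Section 5, the fraction of knots covered in the observed sample converges in probability to
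$$\Pr\Big(|Z+\beta(\tau)|\le z\big/\sqrt{1-d/(2m)}\Big).\tag{1.1}$$
Here $z$ is the critical value, $Z$ is standard normal, and $\tau$ is an independent draw from the limiting knot distribution. The function $\beta$ is an explicit standardized bias if $f$ satisfies the natural boundary and smoothness conditions of the penalty, and is zero otherwise. For uniform knots, minimizing (1.1) over $f$ shows that the 95% intervals are conservative.

The new ingredient is the use of the first order condition for the GCV minimum in place of an expansion of the risk. For every Riemann integrable $f$ outside the null space, this condition fixes the size of a smoothed version of the bias. No rate for the bias has to be assumed, and $\hat\lambda$ need not be close to any nonrandom value.

The results are limits for a fixed $f$. We give no rates and claim no uniformity in $f$. Like those of N, they say nothing about coverage at a particular peak or trough.

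Section 2 defines the estimate. Section 3 bounds (1.1), and Section 4 treats boundaries and uneven knots. Section 5 states and proves the theorems, using the lemmas of Appendix A. Appendix B shows that the smoothness order $2m$ cannot be lowered.

## SECTION 2

Let $\Omega\subset\mathbb R^d$ be bounded and open with Lipschitz boundary. The knots are distinct points of $\bar\Omega$ with empirical distribution $P_n$. Their limiting distribution $P$ has a density $p$ that is continuous and strictly positive on $\bar\Omega$. We identify a function with its vector of values at the knots, and write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(P_n)$. The norm of $L^2(P)$ is $\|\cdot\|_P$.

Fix an integer $m>d/2$ and put $\nu=d/(2m)$. Let $\mathcal H$ consist of the functions on $\mathbb R^d$ whose derivatives of order $m$ are square integrable, and set
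$$J(g,\varphi)=\int_{\mathbb R^d}\nabla^m g\cdot\nabla^m\varphi .$$
Members of $\mathcal H$ are continuous. The null space of $J$ is the space $\mathcal P$ of polynomials of degree less than $m$. The spline $f_\lambda$ minimizes $\|Y-g\|_n^2+\lambda J(g,g)$ over $\mathcal H$ (Duchon (1977)).

For $\Omega=(0,1)$ this is the natural spline, and for $d>1$ it is the thin plate spline. The periodic spline is obtained by replacing both $\mathbb R^d$ and $\Omega$ by the torus, and $\mathcal P$ by the constants. All statements and proofs include that case, with cubes and Taylor polynomials taken in local coordinates.

At the knots, $f_\lambda=AY$. The matrix $A=A(\lambda)$ is symmetric. Its eigenvalues are $(1+\lambda\gamma_j)^{-1}$ with $\gamma_j\ge0$, and neither the $\gamma_j$ nor the eigenvectors depend on $\lambda$. Let $\hat\lambda$ be a measurable minimizer of
$$V(\lambda)=\frac{\|(I-A)Y\|_n^2}{(1-\operatorname{tr}A/n)^2}$$
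over $[\lambda_n,\infty]$. Put $\hat A=A(\hat\lambda)$, $\hat f=\hat AY$ and $\hat\sigma^2=n\|(I-\hat A)Y\|_n^2/\operatorname{tr}(I-\hat A)$. The fraction of a vector $g$ covered by Wahba's intervals is
$$F_n(g,z)=\frac1n\#\big\{k:\ |\hat f_k-g_k|\le z\hat\sigma\hat A_{kk}^{1/2}\big\},$$
and the ACP is $EF_n(f,z)$.

We will use the quantities
$$b(\lambda)=(A-I)f,\qquad M=A(I-A)^2,\qquad Q(\lambda)=\langle f,Mf\rangle_n=\langle b,Ab\rangle_n,\qquad v(\lambda)=\frac{\sigma^2}{n}\operatorname{tr}A^2 .$$
Thus $b$ is the bias and $v$ is the average variance. Since $\lambda\,dA/d\lambda=-A(I-A)$, differentiating $V$ shows that, when $\hat\lambda<\infty$,
$$\langle Y,M(\hat\lambda)Y\rangle_n\ \ge\ \frac{\hat\sigma^2}{n}\operatorname{tr}\hat A(I-\hat A),\quad\text{with equality if }\hat\lambda>\lambda_n.\tag{2.1}$$

## SECTION 3

Two constants govern the limit. Away from the boundary, $(A^2)_{kk}/A_{kk}$ tends to $1-\nu$. At an interior minimum of $V$, the ratio $Q/v$ tends to $\nu/2$. For cubic splines these are the values $3/4$ and $1/8$ that underlie N and Nychka (1990). Accordingly, define
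$$\chi=\frac z{\sqrt{1-\nu}},\qquad \Gamma(y)=\Pr(|Z+y|\le\chi).$$
For nonzero $w\in L^2(P)$, let
$$\beta_w(x)=\Big(\frac\nu2\int_\Omega p^\nu\Big)^{1/2}\frac{p(x)^{(1-\nu)/2}\,w(x)}{\|w\|_P},\qquad \Psi(w)=\int\Gamma(\beta_w)\,dP .$$
The unevenness of the knots is measured by
$$D=(\max p)^{1-\nu}\int_\Omega p^\nu ,$$
which equals 1 for constant $p$. Finally, set
$$\Gamma_*(t)=\inf\{E\,\Gamma(B):EB^2\le t\},\qquad \Lambda=\sup_{y>0}\frac{\Gamma(0)-\Gamma(y)}{y^2}.$$
The moment problem defining $\Gamma_*$ was solved by Armstrong, Kolesár and Plagborg-Møller (2022), who used it to construct intervals with guaranteed average coverage. Part b) below is contained in their solution.

**Lemma 3.1**

a) $\Gamma_*(D\nu/2)\le\Psi(w)\le\Gamma(0)$.

b) $\Gamma_*$ is continuous and $\Gamma_*(t)\ge\Gamma(0)-\Lambda t$. Equality holds if $\Lambda$ is attained at some $y_0$ with $y_0^2\ge t$.

c) If $z$ is the two-sided 95% normal critical value, then $\Gamma_*(\nu/2)>.95$ for all $0<\nu<1$.

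*Proof*

a) $\Gamma(y)$ decreases in $|y|$, and $\int\beta_w^2\,dP\le D\nu/2$.

b) The inequality follows from $\Gamma(y)\ge\Gamma(0)-\Lambda y^2$. For equality, give $B$ mass $t/y_0^2$ at $y_0$ and the remaining mass at 0. Mixing distributions shows that $\Gamma_*$ is convex. It is also nonincreasing, so the inequality makes it Lipschitz.

c) Let $\Phi$ be the normal distribution function, and put $N(\nu)=1-\Gamma(0)=2\Phi(-\chi)$. Then $N'(\nu)=-\chi^3\Phi'(\chi)/z^2$, which is increasing because $\chi>\sqrt3$. So $N$ is convex, with $N(0)=.05$, $N(1/4)<.0237$ and $N(1-)=0$. By b), it suffices to prove $N(\nu)+\Lambda\nu/2<.05$.

We have $\Gamma'(0)=0$ and, for $y\ge0$,
$$-\Gamma''(y)=(\chi-y)\Phi'(\chi-y)+(\chi+y)\Phi'(\chi+y)\le\Phi'(1)+z\Phi'(z)<.358 .$$
Hence $\Lambda\le.179$. The convex function $N(\nu)+.0895\nu$ equals .05 at 0 and is below .047 at $1/4$. This settles $\nu\le1/4$.

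For $\nu\ge1/4$ we have $\chi>2$, and
$$\frac{\partial}{\partial\chi}\{\Gamma(0)-\Gamma(y)\}=2\Phi'(\chi)\big(1-e^{-y^2/2}\cosh\chi y\big).$$
This is nonpositive for $y^2\le10$, because $x^{-2}\log\cosh x$ decreases and $\log\cosh(2\sqrt{10})>5$. For $y^2>10$, the ratio defining $\Lambda$ is below .1. Since $\Lambda=.0933$ at $\nu=1/4$ (Table 1), it follows that $\Lambda\le.1$ for all $\nu\ge1/4$. The convex function $N(\nu)+.05\nu$ is below .037 at $1/4$ and tends to .05 at 1. This completes the proof. ∎

**Table 1.** Sharp range of the limiting coverage for uniform knots and $m=2$.

| $d$ | Interval | Nominal | $\Lambda$ | Lower end $\Gamma_*(\nu/2)$ | Upper end $\Gamma(0)$ |
|---|---|---|---|---|---|
| 1 | Wahba | .95 | .0933 | .9647 | .9764 |
| 1 | Nychka | .95 | .1089 | .9488 | .9624 |
| 1 | Wahba | .99 | .0574 | .9899 | .9971 |
| 2 | Wahba | .95 | .0650 | .9782 | .9944 |
| 3 | Wahba | .95 | .0355 | .9866 | .9999 |

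Note: $\Lambda$ is a numerical maximum over one variable. In every row $y_0>1$, so equality holds in Lemma 3.1 b). The second row refers to the intervals of Corollary 5.2 a).

## SECTION 4

Call $f$ *natural* if it is the restriction to $\bar\Omega$ of some $g\in\mathcal H$ for which
$$J(g,\varphi)=\int w\varphi\,dP\quad\text{for all }\varphi\in\mathcal H,\tag{4.1}$$
with $w\in L^2(P)$. Then $w=w_f=(-\Delta)^mf/p$ on $\Omega$, and $w_f\ne0$ unless $f\in\mathcal P$.

Every function in $C_c^\infty(\Omega)$ is natural. On $(0,1)$, being natural means that $f\in W_2^{2m}$ and that $f^{(j)}(0)=f^{(j)}(1)=0$ for $m\le j<2m$. On the torus it means only that $f\in W_2^{2m}$.

For natural $f$ the limiting coverage will be $\Psi(w_f)$. If $f$ violates the boundary conditions, the bias near the boundary dominates the risk (Rice and Rosenblatt (1983)). Section 4 of N predicts that the ACP then tends to 1. In fact the limit is $\Gamma(0)$, which is .9764 for 95% cubic spline intervals. The boundary forces undersmoothing elsewhere, but the width remains proportional to the standard deviation. Isolated jumps and kinks have the same effect. So the intervals need not be restricted to an interior region.

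Uneven knots cause a real difficulty. Sparse regions can dominate the average variance while the bias sits in a dense region, where the intervals are narrow.

**Lemma 4.1**

a) The infimum of $\Psi(w_f)$ over natural, infinitely differentiable $f\notin\mathcal P$ equals
$$\inf\Big\{\int\Gamma(\beta)\,dP:\ \int_\Omega\beta^2p^\nu=\frac\nu2\int_\Omega p^\nu\Big\}.\tag{4.2}$$
For constant $p$ this is $\Gamma_*(\nu/2)$.

b) For fixed $z$, there are smooth positive densities $p$ that make (4.2) arbitrarily small.

*Proof*

a) Every $\beta_w$ satisfies the constraint in (4.2). Conversely, given such a $\beta$, put $w_0=\beta p^{(\nu-1)/2}$, so that $\beta_{w_0}=\beta$. The functional $\Psi$ depends only on $|w|$, and it is continuous on $L^2(P)\setminus\{0\}$.

Multiply $w_0$ by $\operatorname{sign}(\sin2\pi jx_1)$. This leaves $\Psi$ unchanged, and as $j\to\infty$ the integrals $\int wq\,dP$, $q\in\mathcal P$, tend to zero. Approximate $wp$ in $L^2$ by a member of $C_c^\infty(\Omega)$. Then subtract a small combination of fixed members of $C_c^\infty(\Omega)$ dual to a basis of $\mathcal P$. We obtain $w$ orthogonal to $\mathcal P$, with $wp\in C_c^\infty(\Omega)$ and with $\Psi(w)$ as close as desired to $\int\Gamma(\beta)\,dP$.

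The Poincaré inequality and the Riesz theorem on $\mathcal H/\mathcal P$ give a solution $g$ of (4.1). It is infinitely differentiable because $(-\Delta)^mg=wp$.

For constant $p$, every law with second moment $\nu/2$ is the law under $P$ of an admissible $\beta$. Increasing $|B|$ can only lower $E\,\Gamma(B)$, so (4.2) equals $\Gamma_*(\nu/2)$.

b) Take $p=\delta/|\Omega|+(1-\delta)p_1$, where $p_1$ is a smooth density supported in a ball $S\subset\Omega$. Let $\beta$ vanish off $S$ and equal a constant $\beta_0$ on $S$. Hölder's inequality gives $\int_Sp^\nu\le|S|^{1-\nu}$, so the constraint implies
$$\beta_0^2\ge(\nu/2)\,\delta^\nu(|\Omega|/|S|)^{1-\nu}.$$
Thus (4.2) is at most $\delta+\Gamma(\beta_0)$, which tends to $\delta$ as $S$ shrinks. ∎

Moderate unevenness is harmless. For cubic splines on $(0,1)$ we have $D\le(\max p)^{3/4}$. By Lemma 3.1 b) and Table 1, the lower bound $\Gamma_*(D\nu/2)$ for the 95% intervals exceeds .95 whenever $\max p\le2.9$.

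## SECTION 5

Put $\lambda_*=n^{-1/(2+\nu)}$ and $h_n=\lambda_n^{1/(2m)}$. The standing assumptions are as follows.

**R1:** The errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.

**R2:** $\lambda_n\le\lambda_*^{1+c_0}$ for some $c_0>0$. For every $\epsilon>0$,
$$\sup_S\frac{|P_n(S)-P(S)|}{|S|}\to0,$$
where $S$ ranges over half-open coordinate cubes with side between $\epsilon h_n$ and 1.

**R3:** $f$ is bounded and continuous almost everywhere on $\bar\Omega$, and it is not almost everywhere equal to a member of $\mathcal P$.

R2 implies that $P_n\to P$ weakly. Applied to a cube containing a knot, it also gives $nh_n^d\to\infty$. The condition on cubes holds for the quantiles of $P$ on $(0,1)$ whenever $nh_n\to\infty$. For a random sample from $P$, independent of the errors, it holds almost surely when $nh_n^d/\log n\to\infty$. This follows from Bernstein's inequality applied to the boxes of a grid of mesh $1/n$. Random knots are therefore covered by conditioning.

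One further condition is used only where stated.

**R4:** For almost every $x\in\Omega$ there is a polynomial $q_x$ of degree less than $2m$ with $f(x+u)=q_x(u)+O(|u|^{2m})$ as $u\to0$.

R4 holds if $f$ is $C^{2m}$ off a closed null set, so jumps and cusps are allowed.

The first theorem requires no smoothness. It also involves the twiced function (Tukey (1977))
$$f^*=(2\hat A-\hat A^2)f=f-(I-\hat A)^2f .$$
This serves as a surrogate for $f$, in the spirit of Genovese and Wasserman (2008).

**Theorem 5.1**

Assume R1–R3, fix $z>0$, and let $s_k^2=\sigma^2(\hat A^2)_{kk}$.

a) $\displaystyle F_n(f,z)-\frac1n\sum_k\Gamma\big(b_k(\hat\lambda)/s_k\big)\to0$ in probability.

b) For every $\epsilon>0$, $\ \Pr\{\hat\lambda>\lambda_n\text{ and }F_n(f^*,z)<\Gamma_*(D\nu/2)-\epsilon\}\to0$.

**Theorem 5.2**

Assume R1–R3. The following limits hold in probability, uniformly in $z>0$.

a) If $f$ is natural, then $F_n(f,z)\to\Psi(w_f)$.

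b) If $f$ satisfies R4 and is not almost everywhere equal to a natural function, then $F_n(f,z)\to\Gamma(0)$.

**Corollary 5.1**

Assume R1–R4 and let $f$ be continuous on $\bar\Omega$. Then $F_n(f,z)$ and the ACP converge to a common limit in $[\Gamma_*(D\nu/2),\Gamma(0)]$. For constant $p$, neither end of this range can be improved, and the limit for the 95% intervals exceeds .95 for every $m>d/2$. On the other hand, for each $z$ there are smooth positive $p$ and smooth $f$ for which the limit is arbitrarily small.

**Corollary 5.2**

Assume that the hypotheses of either part of Theorem 5.2 hold.

a) Let $d=1$, $m=2$, and let $p$ be constant. Consider the intervals $\hat f_k\pm z\hat T^{1/2}$ of N, where
$$\hat T=V(\hat\lambda)-n\|(I-\hat A)Y\|_n^2\big/\operatorname{tr}\big(I-\tfrac{37}{32}\hat A\big).$$
Their covered fraction has the limit in Theorem 5.2, with $z$ replaced by $z\sqrt{27/32}$.

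b) For any $d$, $m$ and $p$, let $\hat D=\operatorname{tr}\hat A/(n\min_k\hat A_{kk})$. Choose a critical value $\hat z$ at which $\Gamma(0)-\Lambda\hat D\nu/2\ge1-\alpha$. Then $F_n(f,\hat z)\ge1-\alpha-o_P(1)$.

**Theorem 5.3**

Assume R2 and normal errors. For every $0<s<2m$ there is a function $f$ in the Hölder space $C^s$ that satisfies R3 and has $\liminf_nEF_n(f,z)=0$ for every $z>0$.

The last theorem is proved in Appendix B. For the others, let
$$\kappa=(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^{2m}},\qquad s(x,\lambda)^2=\frac{\sigma^2(1-\nu)\kappa\,p(x)^{\nu-1}}{n\lambda^\nu}.$$
Lemma A.1 d) gives, uniformly in $x\in\bar\Omega$ and with $\hat\lambda$ eventually in its range of validity by Lemma A.2,
$$v(\hat\lambda)/s(x,\hat\lambda)^2\to p(x)^{1-\nu}\int_\Omega p^\nu\quad\text{in probability}.\tag{5.1}$$

*Proof of Theorem 5.1*

We have $\hat f-f=b(\hat\lambda)+\hat Ae$ and $\hat f-f^*=\hat Ab(\hat\lambda)+\hat Ae$. Let $g$ denote either target, and let $c$ be the corresponding first term.

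Choose a compact $\Omega'\subset\Omega$ whose interior has $P$-measure close to 1. By Lemmas A.1 c) and A.2, uniformly over $t_k\in\Omega'$ and in probability,
$$z\hat\sigma\hat A_{kk}^{1/2}/s(t_k,\hat\lambda)\to\chi,\qquad s_k/s(t_k,\hat\lambda)\to1 .$$
Take $\psi_\pm\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, where $\psi_\pm$ lies between the indicators of $\{|y|\le\chi\pm\epsilon\}$ and $\{|y|\le\chi\pm2\epsilon\}$. With probability tending to 1, these functions of the standardized error bracket the coverage indicator at every knot in $\Omega'$. Also $|E\psi_\pm(y+Z)-\Gamma(y)|\le C\epsilon$ for all $y$.

Apply Lemma A.3 to $\psi_\pm$, then let $\epsilon\to0$ and let $\Omega'$ increase to $\Omega$. This yields
$$F_n(g,z)-\frac1n\sum_k\Gamma\big(c_k/s(t_k,\hat\lambda)\big)\to0\quad\text{in probability}.\tag{5.2}$$
Since $y\Gamma'(y)$ is bounded, $s(t_k,\hat\lambda)$ may be replaced by $s_k$. This proves a).

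For b), note that $\|Ab\|_n^2\le\langle b,Ab\rangle_n=Q$. On the event $\hat\lambda>\lambda_n$, Lemma A.2 b) and (5.1) give
$$\frac1n\sum_k\frac{(\hat Ab(\hat\lambda))_k^2}{s(t_k,\hat\lambda)^2}\le\frac{Q(\hat\lambda)}{\min_xs(x,\hat\lambda)^2}=\frac{D\nu}2+o_P(1).$$
Now use (5.2) together with the definition and continuity of $\Gamma_*$. ∎

*Proof of Theorem 5.2*

Both $F_n(f,z)$ and its claimed limit are nondecreasing in $z$, and the limit rises continuously from 0 to 1. So it is enough to treat a fixed $z$. We will use the fact that, by R2,
$$\lambda_n^2/v(\lambda_n)\asymp n\lambda_n^{2+\nu}\to0.\tag{5.3}$$

a) Write $w=w_f$. Lemma A.4 a) gives $Q(\lambda)\sim\lambda^2\|w\|_P^2$. By (5.3) and Lemma A.2 b), $\Pr(\hat\lambda=\lambda_n)\to0$, and hence $\hat\lambda^2\|w\|_P^2/v(\hat\lambda)\to\nu/2$. Together with (5.1), this gives
$$\frac{\hat\lambda}{s(x,\hat\lambda)}\to\Big(\frac\nu2\int_\Omega p^\nu\Big)^{1/2}\frac{p(x)^{(1-\nu)/2}}{\|w\|_P}$$
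uniformly in $x$, in probability.

Let $w_0\in C_c^\infty(\Omega)$. Since $\Gamma$ is even and Lipschitz, Lemma A.4 a) allows us to replace $b_k(\hat\lambda)$ in (5.2) by $\hat\lambda w_0(t_k)$, at a cost of $C\|w-w_0\|_P+o_P(1)$. The resulting average converges to an integral that is within $C\|w-w_0\|_P$ of $\Psi(w)$. Let $w_0\to w$.

b) We claim that $\hat\lambda^2/v(\hat\lambda)\to0$ in probability. On the event $\hat\lambda=\lambda_n$ this is (5.3). On the complement, Lemmas A.2 b) and A.4 b) give
$$\frac{\hat\lambda^2}{v(\hat\lambda)}=\Big(\frac\nu2+o_P(1)\Big)\frac{\hat\lambda^2}{Q(\hat\lambda)}\to0 .$$
By Lemma A.4 c) and (5.1), for any $\delta>0$ the ratios $b_k(\hat\lambda)/s(t_k,\hat\lambda)$ tend to zero uniformly outside a set of at most $\delta n$ knots. The result follows from (5.2). ∎

*Proof of the corollaries*

A continuous function that agrees almost everywhere with a natural function is natural. So one part of Theorem 5.2 always applies in Corollary 5.1, and the ACP converges because $F_n$ is bounded. The remaining claims are Lemmas 3.1 and 4.1. The upper end is attained by any piecewise smooth continuous function with a kink.

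For Corollary 5.2 a), let $\mu=\operatorname{tr}\hat A/n$, which tends to zero. Then
$$\hat T=\|(I-\hat A)Y\|_n^2\big\{(1-\mu)^{-2}-(1-\tfrac{37}{32}\mu)^{-1}\big\}=\tfrac{27}{32}\sigma^2\mu\,(1+o_P(1)).$$
For constant $p$, Lemma A.1 gives $\hat A_{kk}/\mu\to1$ uniformly on compact subsets of $\Omega$. Theorem 5.2 now applies.

For b), apply Lemma A.1 c) at interior knots where $p$ is near its maximum. With Lemma A.1 d), this gives $\hat D\ge D-o_P(1)$. The formula for $\Gamma''$ shows that $\Lambda\le\Phi'(1)$ for all $z$, and that $\Lambda\to0$ as $z\to\infty$. In particular $\hat z$ exists. The claim follows from Lemma 3.1 a), b) and the uniformity in Theorem 5.2. ∎

## REFERENCES

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90, 2567–2602.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

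Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Math.* 571, 85–100.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* 36, 875–905.

Marra, G. and Wood, S. N. (2012). Coverage properties of confidence intervals for generalized additive model components. *Scand. J. Statist.* 39, 53–74.

Nychka, D. (N). A frequency interpretation of Bayesian "confidence" intervals for smoothing splines. Institute of Statistics Mimeo Series No. 1699, North Carolina State University.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

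Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* 23, 1175–1197.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 141–156.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41, 2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Statist.* 9, 2475–2527.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.

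Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

## APPENDIX A

Conditions R1–R3 are in force, and $n$ is large. Let $\bar\lambda_n\ge\lambda_*$ be any nonrandom sequence tending to zero. Unless stated otherwise, bounds and limits are uniform over $\lambda\in[\lambda_n,\bar\lambda_n]$. Write $h=\lambda^{1/(2m)}$, so that $h^d=\lambda^\nu$. The set $\Omega'$ is any compact subset of $\Omega$, and the positive constants $C$ and $c$ may depend on it.

The form $\mathcal E(g,\varphi)=\langle g,\varphi\rangle_n+\lambda J(g,\varphi)$ makes $\mathcal H$ a reproducing kernel Hilbert space. Its symmetric kernel $G_x(y)$ satisfies
$$\langle G_x,\varphi\rangle_n+\lambda J(G_x,\varphi)=\varphi(x),\qquad\varphi\in\mathcal H.\tag{A.1}$$
The normal equations for the spline give $f_\lambda(x)=\langle G_x,Y\rangle_n$. Hence $A_{ki}=G_{t_k}(t_i)/n$.

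The first lemma is a version of the equivalent kernel approximation of Silverman (1984) and the exponential bounds of Nychka (1995). We prove the form needed here, using the conjugation method of Combes and Thomas (1973). Let $K_a$ be the function with Fourier transform $(a+|\xi|^{2m})^{-1}$.

**Lemma A.1**

a) For $g\in\mathcal H$,
$$h^d\sup_{\bar\Omega}g^2+\sum_{j=0}^mh^{2j}\int_\Omega|\nabla^jg|^2\le C\,\mathcal E(g,g).$$
Moreover $A_{kk}\le C/(nh^d)$ for all $k$.

b) $|G_x(y)|\le Ch^{-d}e^{-c|x-y|/h}$ for $x\in\Omega'$ and $y\in\bar\Omega$.

c) Uniformly over $x\in\Omega'$ and bounded $u$, we have $h^dG_x(x+hu)-K_{p(x)}(u)\to0$ and $p(x)\int_\Omega G_x\to1$. Uniformly over $t_k\in\Omega'$,
$$nh^dA_{kk}\sim\kappa\,p(t_k)^{\nu-1},\qquad (A^2)_{kk}\sim(1-\nu)A_{kk}.$$

d) $\operatorname{tr}A\sim\kappa h^{-d}\int_\Omega p^\nu$, $\quad\operatorname{tr}A^2\sim(1-\nu)\operatorname{tr}A$, $\quad\operatorname{tr}A^2(I-A)\sim(\nu/2)\operatorname{tr}A^2$.

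*Proof*

a) Take a ball of radius $h$ centered in $\bar\Omega$ and rescale it to the unit ball $B$. Let $\mu_n$ be the image of $h^{-d}P_n$. By R2, $\mu_n(B)\le C$.

Since $\Omega$ is Lipschitz, $B$ contains a cube of side $c$ lying in the rescaled domain. A polynomial $q$ of degree less than $m$ satisfies $|q|\ge c\sup_B|q|$ on a subcube of fixed size. By R2, that subcube has $\mu_n$-mass bounded below. Hence $\sup_Bq^2\le C\int_Bq^2d\mu_n$.

By the Poincaré and Sobolev inequalities, we can write $g=q+r$ with $\sup_B|r|+\|r\|_{W_2^m(B)}\le C\|\nabla^mg\|_{L^2(B)}$. Therefore
$$\sup_Bg^2+\|g\|^2_{W_2^m(B)}\le C\Big(\int_Bg^2d\mu_n+\int_B|\nabla^mg|^2\Big).$$
Scale back, and sum over a cover of $\bar\Omega$ by such balls with bounded overlap. This proves the inequality. Taking $g=G_x$ gives $\mathcal E(G_x,G_x)=G_x(x)\le Ch^{-d}$ for $x\in\bar\Omega$.

b) Fix $r>0$ so that the ball of radius $2r$ about any $x\in\Omega'$ lies in $\Omega$. Let $\zeta$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put
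$$\rho(y)=\frac rh\,\zeta\Big(\frac{\sqrt{h^2+|y-x|^2}}{r}\Big),\qquad W=e^{\epsilon\rho},\qquad g=WG_x .$$
Then $\rho(x)=1$, and $\rho(y)\ge c|y-x|/h$ on $\bar\Omega$. The derivatives of $\rho$ vanish outside the ball, and $|\nabla^j\rho|\le Ch^{-j}$ for $1\le j\le m$.

For $\epsilon\le1$, Leibniz' rule gives $\nabla^m(W^{\pm1}g)=W^{\pm1}(\nabla^mg+R_\pm)$. Here $R_\pm$ is supported in the ball, and $|R_\pm|\le C\epsilon\sum_{j<m}h^{j-m}|\nabla^jg|$. By a),
$$|\mathcal E(W^{-1}g,Wg)-\mathcal E(g,g)|\le C\epsilon\,\mathcal E(g,g).$$
Fix $\epsilon$ with $C\epsilon\le1/2$. Then (A.1) and a) give
$$\mathcal E(g,g)\le2\,\mathcal E(G_x,Wg)=2e^\epsilon g(x)\le Ch^{-d/2}\mathcal E(g,g)^{1/2}.$$
Thus $\mathcal E(g,g)\le Ch^{-d}$, and a) gives $\sup_{\bar\Omega}|WG_x|\le Ch^{-d}$.

c) Take any sequence of admissible $\lambda$ and any $x_n\to x$ in $\Omega'$. Put $a=p(x)$ and $\tilde G_n(u)=h^dG_{x_n}(x_n+hu)$, and rescale $h^{-d}P_n$ to $\mu_n$ in the same way. By R2, $\mu_n$ converges vaguely to $a$ times Lebesgue measure.

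By a), $\tilde G_n$ is bounded in $W_2^m$ on domains that increase to $\mathbb R^d$. So every subsequence has a further subsequence converging locally uniformly, and locally weakly in $W_2^m$, to some $K\in W_2^m(\mathbb R^d)$. Passing to the limit in (A.1) gives
$$a\int K\varphi+\int\nabla^mK\cdot\nabla^m\varphi=\varphi(0),\qquad\varphi\in C_c^\infty(\mathbb R^d).$$
Hence $K=K_a$.

Part b) controls the tails, because $\mu_n$ gives bounded mass to unit cubes. It follows that $\int_\Omega G_{x_n}\to\int K_a=1/a$. When $x_n=t_k$, it also follows that
$$nh^dA_{kk}=\tilde G_n(0)\to K_a(0)=\kappa a^{\nu-1},$$
$$nh^d(A^2)_{kk}=\int\tilde G_n^2\,d\mu_n\to a\int K_a^2=-a\frac{d}{da}K_a(0)=(1-\nu)\kappa a^{\nu-1}.$$

d) Sum c) over the knots in $\Omega'$. For the remaining knots use $(A^2)_{kk}\le A_{kk}\le C/(nh^d)$, and let $\Omega'$ increase to $\Omega$. This gives the first two relations.

The same proof gives them on $[\lambda_n/2,2\bar\lambda_n]$. The function $\operatorname{tr}A^2$ is convex in $\lambda$, so its derivative lies between its difference quotients at $\lambda(1\pm\epsilon)$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
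$$2\operatorname{tr}A^2(I-A)=-\lambda\frac{d}{d\lambda}\operatorname{tr}A^2\sim\nu\operatorname{tr}A^2 .\qquad∎$$

**Lemma A.2**

a) $\hat\sigma^2\to\sigma^2$ and $\hat\lambda\to0$ in probability.

b) $Q(\hat\lambda)/v(\hat\lambda)\ge\nu/2+o_P(1)$, with equality on the event $\hat\lambda>\lambda_n$.

Both conclusions remain true if the regression function is $f_n$, where $\sup|f_n-f|\to0$.

*Proof*

a) For $\lambda\ge\lambda_n$, we have $\|Ae\|_n\le\|A(\lambda_n)e\|_n=o_P(1)$ and $\operatorname{tr}A\le\operatorname{tr}A(\lambda_n)=o(n)$. Also $\langle f,e\rangle_n\to0$ and $\|e\|_n^2\to\sigma^2$ in probability. So, uniformly on $[\lambda_n,\infty]$, both $\|(I-A)Y\|_n^2$ and $V(\lambda)$ equal $\sigma^2+\|b(\lambda)\|_n^2+o_P(1)$.

For $g\in\mathcal H$, the minimizing property of the spline gives $\|(I-A)g\|_n^2\le\lambda J(g,g)$. By R3, $\|f-g\|_n\to\|f-g\|_P$, and this can be made arbitrarily small with $g\in C_c^\infty(\Omega)$. Hence
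$$\|b(\lambda)\|_n\to0\quad\text{whenever }\lambda\to0.\tag{A.2}$$
Comparing $V(\hat\lambda)$ with $V(\lambda_n)$ gives $\|b(\hat\lambda)\|_n\to0$, and therefore $\hat\sigma^2\to\sigma^2$.

Since $\|b(\lambda)\|_n$ is nondecreasing in $\lambda$, it remains to show that it stays away from zero for each fixed $\lambda>0$. Suppose that it tends to zero along a subsequence. The spline $g_n$ fitted to $f$ then has $\lambda J(g_n,g_n)=\langle f-g_n,g_n\rangle_n\to0$. By the Poincaré and Sobolev inequalities, $\|f-q_n\|_n\to0$ for some $q_n\in\mathcal P$. The $q_n$ are bounded, and any limit point equals $f$ almost everywhere. This contradicts R3.

A perturbation of $f$ that tends to zero uniformly affects none of these steps. From now on, choose $\bar\lambda_n$ so that $\Pr(\hat\lambda\le\bar\lambda_n)\to1$.

b) We first show that, for arbitrary vectors $f$,
$$Y'MY=nQ+\sigma^2\operatorname{tr}M+o_P(nQ+\lambda^{-\nu}).\tag{A.3}$$
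Let a dot denote differentiation in $\log\lambda$. Then $\dot M=M(3A-I)$, so the eigenvalues of $\dot M$ are at most twice those of $M$ in absolute value. Also $0\le M\le A$. We use the inequality
$$\sup X^2\le2\int(X^2+\dot X^2)\,d\log\lambda,\tag{A.4}$$
which holds on any interval of length at least 1.

*Cross term.* Let $R=nQ+\lambda^{-\nu}$ and $X=f'Me/R$. We have $|\dot R|\le2R$. The variances of $f'Me$ and $f'\dot Me$ are at most $4\sigma^2nQ$. Hence $E(X^2+\dot X^2)\le C/R\le C\lambda^\nu$, and (A.4) gives $E\sup X^2\le C\bar\lambda_n^\nu\to0$.

*Off-diagonal terms.* Let $X=\lambda^\nu\sum_{i\ne k}M_{ik}e_ie_k$. Then
$$E(X^2+\dot X^2)\le C\lambda^{2\nu}\operatorname{tr}M^2\le C\lambda^\nu,$$
and the same conclusion follows.

*Diagonal terms.* The weights $\lambda^\nu M_{kk}$ and their derivatives are bounded by $C/n$. Split $e_k^2-\sigma^2$ into a bounded centered variable and a remainder with absolute mean at most $\delta$. The supremum of the weighted sum of remainders has mean at most $C\delta$. For the bounded parts, (A.4) gives a mean square supremum of order $n^{-1}\log n$, because $\log(1/\lambda_n)=O(\log n)$. Since $\delta$ is arbitrary, (A.3) follows.

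Insert (A.3) and part a) into (2.1), and use $\operatorname{tr}A(I-A)-\operatorname{tr}M=\operatorname{tr}A^2(I-A)$. This gives
$$nQ(\hat\lambda)(1+o_P(1))\ge\sigma^2\operatorname{tr}\hat A^2(I-\hat A)+o_P(\hat\lambda^{-\nu}),$$
with equality if $\hat\lambda>\lambda_n$. Lemma A.1 d) completes the proof. ∎

**Lemma A.3**

Let $c(\lambda)$ be either $b(\lambda)$ or $A(\lambda)b(\lambda)$. Let $\psi\in C_c^\infty(\mathbb R)$ and $\bar\psi(y)=E\psi(y+Z)$. Define
$$U(\lambda)=\frac1n\sum_{t_k\in\Omega'}\psi\Big(\frac{c_k+(Ae)_k}{s(t_k,\lambda)}\Big),\qquad \bar U(\lambda)=\frac1n\sum_{t_k\in\Omega'}\bar\psi\Big(\frac{c_k}{s(t_k,\lambda)}\Big).$$
Then $U(\hat\lambda)-\bar U(\hat\lambda)\to0$ in probability.

*Proof*

For $t_k\in\Omega'$, Lemma A.1 shows that $(Ae)_k/s(t_k,\lambda)$ has variance tending to 1. Its coefficients are bounded by $C(nh^d)^{-1/2}$. By Lindeberg's theorem it is asymptotically standard normal, uniformly in $k$ and $\lambda$. The translates of $\psi$ are uniformly bounded and Lipschitz, so $EU(\lambda)-\bar U(\lambda)\to0$ uniformly.

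Lemma A.1 b) and R2 give $\sum_{t_k\in\Omega'}|A_{ki}|\le C$ for every $i$. Replacing $e_i$ by an independent copy $e_i'$ therefore changes $U$ by at most $C(h^d/n)^{1/2}|e_i-e_i'|$. The Efron–Stein inequality bounds the variance by half the sum of the mean squares of these changes. Hence $\operatorname{Var}U(\lambda)\le C\lambda^\nu$.

Fix $0<\eta<1$, and consider the grid of points $\lambda_n(1+\eta)^j\le\bar\lambda_n$, $j\ge0$. The variances over this grid sum to $O(\bar\lambda_n^\nu)$. So $U-\bar U\to0$ in probability, uniformly on the grid.

If $\hat\lambda=\lambda_n$, then $\hat\lambda$ is a grid point. Otherwise choose a grid point with $\lambda'\le\hat\lambda<(1+\eta)\lambda'$, and put $A'=A(\lambda')$. Corresponding eigenvalues satisfy $0\le a'-\hat a\le\eta\,\hat a(1-\hat a)$. Therefore, for any vector $y$,
$$\|(A'-\hat A)y\|_n^2\le\eta^2\langle y,M(\hat\lambda)y\rangle_n .$$
With probability tending to 1, the right side is at most $C\eta^2v(\hat\lambda)$ for both $y=Y$ and $y=f$. The first case is the equality in (2.1), and the second is Lemma A.2 b). By subtraction, the left side obeys the same bound for $y=e$.

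For either choice of $c$, we have $\|c(\lambda')-c(\hat\lambda)\|_n\le\|(A'-\hat A)f\|_n$, since $|1-a'-\hat a|\le1$. Moreover $s^2\asymp v$, and $s(x,\lambda')/s(x,\hat\lambda)=1+O(\eta)$. Both $\psi'(y)$ and $y\psi'(y)$ are bounded, and the same holds for $\bar\psi$. Consequently
$$|U(\hat\lambda)-U(\lambda')|+|\bar U(\hat\lambda)-\bar U(\lambda')|\le C\eta$$
with probability tending to 1. Let $\eta\to0$. ∎

**Lemma A.4**

a) Suppose that $f$ is natural, with $w=w_f$. For every $w_0\in C_c^\infty(\Omega)$,
$$\|b/\lambda+w_0\|_n\le C\|w-w_0\|_P+o(1),$$
where $C$ does not depend on $w_0$. Moreover $Q/\lambda^2\to\|w\|_P^2$.

b) If $f$ is not almost everywhere equal to a natural function, then $Q/\lambda^2\to\infty$.

c) Under R4, for each $\delta>0$ there is a constant $C_\delta$ such that $\#\{k:|b_k|>C_\delta\lambda\}\le\delta n$.

*Proof*

a) Put $Tw(x)=\int G_xw\,dP$. By (A.1) and (4.1), $b=-\lambda Tw$. The function $g=Tw$ is the member of $\mathcal H$ with $\mathcal E(g,\varphi)=\int w\varphi\,dP$ for all $\varphi$. By Lemma A.1 a), $\mathcal E(g,g)\le C\|w\|_P\,\mathcal E(g,g)^{1/2}$. Hence $\|Tw\|_n\le C\|w\|_P$ for every $w\in L^2(P)$.

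By Lemma A.1 b) and c), $Tw_0\to w_0$ uniformly on compact subsets of $\Omega$. The symmetry of $G$ and Lemma A.1 b), applied on the support of $w_0$, show that $Tw_0$ is uniformly bounded on $\bar\Omega$. Thus $\|Tw_0-w_0\|_n\to0$, which gives the first claim.

Since $0\le A\le I$,
$$\big|Q^{1/2}/\lambda-\langle w_0,Aw_0\rangle_n^{1/2}\big|\le\|b/\lambda+w_0\|_n .$$
Also $\langle w_0,Aw_0\rangle_n\to\|w_0\|_P^2$, because $\|(I-A)w_0\|_n^2\le\lambda J(w_0,w_0)$. Let $w_0\to w$.

b) The eigenvalues of $M/\lambda^2$ are $\gamma_j^2/(1+\lambda\gamma_j)^3$, so $Q/\lambda^2$ is nonincreasing in $\lambda$. It is therefore enough to take $\lambda=\bar\lambda_n$. Suppose that $Q/\lambda^2$ is bounded along a subsequence.

Let $g_n$ be the spline fitted to the data $Af$, and put $u_n=A(I-A)f/\lambda$. The normal equations give $J(g_n,\varphi)=\langle u_n,\varphi\rangle_n$, and $\|u_n\|_n^2\le Q/\lambda^2\le C$. Taking $\varphi=g_n$ shows that $J(g_n,g_n)$ is bounded. By (A.2), $\|g_n-f\|_n\le2\|b\|_n\to0$.

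Along a further subsequence, $g_n$ converges uniformly on $\bar\Omega$ to some $g\in\mathcal H$, and $\nabla^mg_n\to\nabla^mg$ weakly in $L^2$. Then $g=f$ almost everywhere on $\Omega$, and $|J(g,\varphi)|\le C\|\varphi\|_P$ for all $\varphi\in\mathcal H$. The Riesz theorem gives (4.1), which is a contradiction.

c) Choose $\Omega'$ with $P(\Omega')>1-\delta/2$. For large $L$, let $E_L$ be the set of $x\in\Omega'$ with the following property: some polynomial $q_x$ of degree less than $2m$, with coefficients bounded by $L$, satisfies $|f(x+u)-q_x(u)|\le L|u|^{2m}$ for $|u|<1/L$.

These sets are closed, by compactness of the set of coefficients. They increase with $L$, so by R4 we can fix $L$ with $P(E_L)>1-\delta$. Apply R2 to the cubes of a grid of mesh $h$ that meet $E_L$. It shows that at least $(1-\delta)n$ knots lie within $\sqrt d\,h$ of $E_L$.

Let $t_k$ be such a knot, and let $x\in E_L$ be a point within that distance. Multiply $q_x(\cdot-x)$ by a smooth cutoff of fixed radius about $x$, and call the product $q\in C_c^\infty(\Omega)$. Since $f$ is bounded, $|f(y)-q(y)|\le C|y-x|^{2m}$ throughout $\bar\Omega$. By (A.1),
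$$b_k=-\lambda\int G_{t_k}\,(-\Delta)^mq+\langle G_{t_k},f-q\rangle_n-(f-q)(t_k).$$
By Lemma A.1 b) and R2, each term is $O(h^{2m})=O(\lambda)$. ∎

## APPENDIX B

We prove Theorem 5.3 by adding oscillations that are large compared with the intervals but too rapid for GCV to fit. Constructions of this type are known for credible balls; see Szabó, van der Vaart and van Zanten (2015).

*One oscillation.* Fix $g\in C_c^\infty(\Omega)\setminus\mathcal P$. Fix $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on an open set of $P$-measure greater than $1-\delta$. Choose $0<\eta<c_0$ with $(1+\eta)s<2m-\eta d/4$. With $h_*=\lambda_*^{1/(2m)}$, put
$$\omega=h_*^{-1-\eta},\qquad a=\lambda_*h_*^{-\eta d/4},\qquad u_n(x)=a\,\vartheta(x)\cos\omega x_1 .$$
Then $\|u_n\|_{C^s}\le Ca\omega^s\to0$ and $\lambda_*=o(a)$. We claim that, when the regression function is $f_n=g+u_n$,
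$$\limsup_nEF_n(f_n,z)<\delta\quad\text{for each }z.\tag{B.1}$$

Subscripts on $Q$ and $b$ will indicate the function to which they refer. By Lemma A.4 a), $Q_g\sim\lambda^2\|w_g\|_P^2$ and $\|b_g\|_n\le C\lambda$. Also $v(\lambda)\asymp\lambda_*^2(h_*/h)^d$.

Let $h_0=h_*^{1+3\eta/4}$ and $\lambda_0=h_0^{2m}$. For $\lambda\le\lambda_0$ we have $Q_{f_n}\le Ca^2=o(v(\lambda))$. By Lemma A.2 b), $\Pr(\hat\lambda>\lambda_0)\to1$.

Next we show that $\|A(\lambda_0)u_n\|_n=o(a)$. For $t_k$ in a compact subset of $\Omega$,
$$(A(\lambda_0)u_n)_k=a\int G_{t_k}(y)\,\vartheta(y)\cos(\omega y_1)\,dP_n(y).$$
By Lemma A.1 b) and c), the product $G_{t_k}\vartheta$ can be approximated arbitrarily well in $L^1(P_n)$ by a step function on boundedly many cubes with side a fixed multiple of $h_0$. Since $1/\omega\ge h_n$, R2 applies to subcubes of side $\epsilon/\omega$. Since $\omega h_0\to\infty$, the average of the cosine over the knots in each of the larger cubes tends to zero. So these entries are $o(a)$ uniformly. All other entries are $O(a)$, by the symmetry of $G$ and Lemma A.1 b) on the support of $\vartheta$. This proves the assertion.

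By monotonicity in $\lambda$, it follows that $\|\hat Au_n\|_n=o_P(a)$. Hence $Q_{u_n}(\hat\lambda)\le\langle u_n,\hat Au_n\rangle_n=o_P(a^2)$. The triangle inequality for the seminorm $Q^{1/2}$, together with Lemma A.2 b), gives
$$\big(\tfrac\nu2v(\hat\lambda)\big)^{1/2}(1+o_P(1))-\hat\lambda\|w_g\|_P(1+o_P(1))=o_P(a).$$
The smaller of $v(\hat\lambda)^{1/2}$ and $\hat\lambda$ is $O(\lambda_*)=o(a)$. Therefore both are $o_P(a)$. By Lemma A.1 a), all the interval widths are $o_P(a)$.

For $\epsilon>0$, define $\lambda_\epsilon$ by $n\lambda_\epsilon^\nu=1/(\epsilon a^2)$. It lies between $\lambda_0$ and $\lambda_*$ for large $n$. Since $v(\hat\lambda)=o_P(a^2)$, we have $\Pr(\hat\lambda\ge\lambda_\epsilon)\to1$. Also $E\|A(\lambda_\epsilon)e\|_n^2\le C\epsilon a^2$. By monotonicity, $\|\hat Ae\|_n=o_P(a)$. Altogether,
$$\|\hat f-f_n+u_n\|_n=\|\hat Au_n+b_g(\hat\lambda)+\hat Ae\|_n=o_P(a).$$

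By R2, the fraction of knots with $|\cos\omega x_1|<\epsilon$ is at most $C\epsilon+o(1)$. At every other knot with $\vartheta=1$ we have $|u_n|\ge\epsilon a$, and all but $o_P(n)$ of those knots are missed. Letting $\epsilon\to0$ proves (B.1).

*Summing the oscillations.* For fixed $n$ and $z$, the ACP is upper semicontinuous in $f$ for the supremum norm. Indeed, the intervals are closed and depend only on $Y$, and the normal density of $Y$ is continuous in $L^1$ as a function of its mean.

Start with $g_0\in C_c^\infty(\Omega)\setminus\mathcal P$. Given $g_{j-1}$, apply (B.1) with $\delta=1/j$ and $z=j$. This gives $n_j>n_{j-1}$ and $g_j=g_{j-1}+u_{n_j}$ such that the ACP for $g_j$ at $(n,z)=(n_j,j)$ is below $1/j$. By semicontinuity, this inequality persists in a neighborhood of $g_j$.

At each step, $\|u_{n_j}\|_{C^s}$ can be made as small as we wish. Choose these norms so that:

1. they are summable;
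2. their sum is less than the uniform distance from $g_0$ to $\mathcal P$;
3. the limit $f=\lim g_j$ stays in each of the neighborhoods.

Then $f\in C^s$, $f$ satisfies R3, and $EF_{n_j}(f,z)<1/j$ whenever $j\ge z$. ∎
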